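# Measurement-optimal compressed sensing with binary matrices and logarithmically many random bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lau and Jedwab constructed a nonuniform $\ell_2/\ell_1$ compressed sensing scheme with $O(k\log k\cdot\log N)$ measurements and runtime, using $O(\log k\cdot\log(k\log N))$ random bits. We remove the factor $\log k$ from all three bounds at once. For $2\le k\le N/2$ and success probability $0.99$, our scheme takes an order-optimal $O(k\log(N/k))$ binary measurements and uses $O(\log(k\log N))$ random bits. With unit-cost real arithmetic and a polylogarithmic setup, its runtime is $O(k\log(N/k)+k\log\log k)$, which is $O(k\log(N/k))$ when $k\le N/\log N$. A variant achieves a constant-factor $\ell_2/\ell_2$ guarantee with $\log_2N+O(\log(k\log N))$ random bits. We show that this number is optimal for such schemes, including its leading constant, when $k=N^{o(1)}$.**

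## I. Introduction

### A. Context

A compressed sensing scheme [1], [2] consists of an $m\times N$ matrix $\mathcal M$ and an algorithm that computes, from $\mathcal M\mathbf x$, an approximation $\widehat{\mathbf x}$ to $\mathbf x\in\mathbb R^N$. Let $\sigma_k(\mathbf x)_q$ be the $\ell_q$ distance from $\mathbf x$ to the set of $k$-sparse vectors. As in Lau and Jedwab [3], we assess a scheme by four criteria:

(P1) the number $m$ of measurements.

(P2) the runtime of the recovery algorithm.

(P3) the error guarantee. An $\ell_p/\ell_q$ guarantee states that, for a constant $C$,
$$\|\mathbf x-\widehat{\mathbf x}\|_p\le Ck^{1/p-1/q}\sigma_k(\mathbf x)_q. \tag{1}$$

(P4) the number of random bits from which $\mathcal M$ is generated.

We work in the *nonuniform* model: for each fixed $\mathbf x$, inequality (1) must hold with a prescribed probability over the choice of $\mathcal M$. A scheme is *explicit* if each column of $\mathcal M$ can be computed from the random bits in time $\mathrm{polylog}\,N$.

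### B. Related Work

Nonuniform $\ell_2/\ell_1$ and $\ell_2/\ell_2$ schemes need $\Omega(k\log(N/k))$ measurements [4], [5]. Table I lists the closest earlier results, which fall into two groups.

The first group economizes on randomness. It includes the binary schemes of Iwen [6] and their refinement by Lau and Jedwab [3]. Those with sublinear runtime exceed the optimal number of measurements by a logarithmic factor. Explicit matrices using no randomness, such as [7], [8], have polynomially more than $k$ rows.

The second group [9]–[11] economizes on measurements and runtime, but uses randomness freely. Lau and Jedwab asked whether the number of measurements and the runtime can both be $O(k\log(N/k))$. Fischer and Nakos [11] achieved this for $k\le N^{1-\xi}$, with $\xi>0$ fixed, by analyzing peeling on a uniformly random hypergraph.

| Scheme | Measurements | Runtime | Random bits | Guarantee |
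|---|---|---|---|---|
| [6, Thm. 5(3)] | $k\log k\log N$ | $k\log k\log N$ | $Nk^2\log N$ | $\ell_2/\ell_1$ |
| [3, Cor. 3] | $k\log k\log N$ | $k\log k\log N$ | $\log k\cdot\log(k\log N)$ | $\ell_2/\ell_1$ |
| [3, Cor. 4] | $k\log N$ | $N\log N$ | $\log N\cdot\log(k\log N)$ | $\ell_2/\ell_1$ |
| [9] | $k\log(N/k)$ | $k\,\mathrm{polylog}\,N$ | not optimized | $\ell_2/\ell_2$ |
| [10] | $k\log(N/k)$ | $k\log^2(N/k)$ | not optimized | $\ell_2/\ell_2$ |
| [11] | $k\log N$ | $k\log N$ | not optimized | $\ell_2/\ell_2$ |
| **Theorem 4** | $k\log(N/k)$ | $k\log(N/k)+k\log\log k$ | $\log(k\log N)$ | $\ell_2/\ell_1$ |
| **Theorem 5** | $k\log(N/k)$ | $k\log(N/k)+k\log\log k$ | $\log_2N+O(\log(k\log N))$ | $\ell_2/\ell_2$ |

TABLE I. Nonuniform schemes with constant approximation factor and constant success probability. Constant factors are suppressed, except in the last count of random bits.

### C. Our Contributions

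Our main result (Theorem 4) is an explicit binary $\ell_2/\ell_1$ scheme for all $2\le k\le N/2$. It improves [3, Corollary 3] by a factor of at least order $\log k$ in each of (P1), (P2) and (P4). Its number of measurements is order-optimal. Its runtime is $O(k\log(N/k))$ for all $k\le N/\log N$, which answers the question of [3] in this wider range. To our knowledge, no earlier explicit scheme has an order-optimal number of measurements and $O(\log(k\log N))$ random bits, whatever its runtime.

A variant (Theorem 5) has the stronger $\ell_2/\ell_2$ guarantee, for some absolute constant $C$. Together with a lower bound (Theorem 6), it determines the number of random bits needed by measurement-optimal $\ell_2/\ell_2$ schemes to be $\log_2N\pm O(\log(k\log N))$.

Both results rest on an inner scheme (Theorem 3) with approximation factor $1+\epsilon$ and $O(\log N)$ random bits. Its other costs grow polynomially in $1/\epsilon$, whereas [9]–[11] have linear dependence. Our comparisons with those papers are therefore for fixed $\epsilon$.

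## II. Ingredients of the Construction

Logarithms have base 2, and $[N]=\{0,\dots,N-1\}$. By padding with zeros we take $N=2^n$, and we identify $[N]$ with $\{0,1\}^n$ and with $\mathbb F_{2^n}$. We write $\mathbf x|_S$ for $\mathbf x$ with its entries outside $S$ set to zero.

Runtimes are worst-case, on a RAM with $\Theta(\log N)$-bit words and unit-cost real arithmetic and comparisons. We allow a deterministic setup of time $\mathrm{polylog}\,N$, independent of $\mathbf x$ and of the random bits, to construct codes and finite fields.

Our matrices will have entries in $\{0,\pm1\}$. Stacking the positive and negative parts gives an equivalent binary matrix with twice as many rows and the same column weights.

### A. Symbol-Test Vectors

**Theorem 1** (Spielman [12]). *There is a constant $\gamma\in(0,\frac12)$ such that, for every $\ell\ge1$, we can construct in time $\mathrm{poly}(\ell)$ a code $\{0,1\}^\ell\to\{0,1\}^L$ with $\ell\le L=O(\ell)$ that can be encoded, and decoded from up to $2\gamma L$ errors, in time $O(\ell)$.*

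On other inputs, we stop the decoder at its time bound and return an arbitrary message.

Given $q=2^b$, cut a codeword into $\Lambda=\lceil L/b\rceil$ *symbols* in $[q]$, padding the last with zeros. Any $\gamma\Lambda$ symbols contain at most $2\gamma L$ code bits. So the decoder tolerates $\gamma\Lambda$ wrong symbols, and distinct codewords differ in more than $\gamma\Lambda$ symbols.

We replace the bit tests of [3], [6] by the indicator representation of Kautz and Singleton [13].

**Definition 1.** *The symbol-test vector $T(z)\in\{0,1\}^{\Lambda\times q}$ of $z\in[q]^\Lambda$ has its ones at the entries $(c,z_c)$. We give $\mathbb R^{\Lambda\times q}$ the standard inner product divided by $\Lambda$, so that $\|T(z)\|=1$.*

Distinct codewords $z,z'$ satisfy $0\le\langle T(z),T(z')\rangle\le1-\gamma$. Hence, for all real $a,a'$,
$$\|aT(z)+a'T(z')\|^2\ge\gamma(a^2+a'^2). \tag{2}$$

### B. Sign Functions and Isolation

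We use the standard signs derived from BCH codes, as in [14].

**Definition 2.** *A random sign function on $\mathbb F_{2^d}$ is $s(v)=(-1)^{\mu\cdot v+\nu\cdot v^3}$, where $\mu,\nu\in\mathbb F_2^d$ are independent and uniform.*

If $a\ne b$, then $\mathbb E\,s(a)s(b)=0$. Also $\mathbb E\,s(a)s(b)s(c)s(d)=0$ unless the four arguments form two equal pairs. Indeed, $a+b=c+d\ne0$ and $a^3+b^3=c^3+d^3$ together force $ab=cd$, and so $\{a,b\}=\{c,d\}$. Expanding, we find that vectors $W_v$ in a real inner product space satisfy
$$\mathbb E\Big\|\sum_v s(v)W_v\Big\|^2=\sum_v\|W_v\|^2,\qquad \mathbb E\Big\|\sum_v s(v)W_v\Big\|^4\le3\Big(\sum_v\|W_v\|^2\Big)^2. \tag{3}$$

Now let a finite family $(W_v)$ be partitioned into classes. Suppose the members of each class have distinct labels in $\mathbb F_{2^d}$, and let $s_v$ be the value of a random sign function at the label of $v$. The *leader* of a class is its member of largest norm, with ties broken by a fixed order. The *remainder* $Z$ of a class is the sum of $s_vW_v$ over its other members.

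Fix a threshold $t>0$. A class is *quiet* if its remainder and all its non-leaders have norm at most $t$, and is *noisy* otherwise.

**Lemma 1.** *Put $f_v=\min(\|W_v\|^2/t^2,1)$, and let $\Gamma$ be the sum of $f_vf_{v'}$ over ordered pairs $v\ne v'$ lying in the same class. Let $X$ be the number of noisy classes plus the number of their members having norm greater than $t$. Then*
$$\mathbb EX\le6\Gamma,\qquad \mathbb E\sum_{\text{quiet classes}}\|Z\|^2\le t^2\sum_vf_v.$$

*Proof.* Consider one class. Let $\Gamma'$ be its contribution to $\Gamma$, and let $h$ of its members have norm greater than $t$.

If $h\ge2$, the class is noisy and contributes $1+h\le2h(h-1)\le2\Gamma'$ to $X$.

If $h\le1$, let $F$ be the sum of $f_v$ over the non-leaders. For each member $v$, the sum of $f_{v'}$ over the other members is at least $F$, so $\Gamma'\ge F^2$. By (3), we have $\mathbb E\|Z\|^2=t^2F$ and $\Pr(\|Z\|>t)\le3F^2$. The class contributes at most 2 to $X$ when noisy. Summing over classes proves both bounds. ∎

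### C. Hashing with a Short Seed

**Theorem 2** ([15], [16]). *For $D\ge1$ and $\lambda\in(0,\frac12)$, we can generate a vector $G\in\mathbb F_2^D$ from $O(\log(D/\lambda))$ random bits, in time $\mathrm{poly}(D,\log(1/\lambda))$, so that $|\mathbb E(-1)^{\chi\cdot G}|\le\lambda$ for all nonzero $\chi\in\mathbb F_2^D$.*

Such a vector is called *$\lambda$-biased*. The next lemma is a weighted form of an idea of Goldreich and Wigderson [17], related also to [18]: hashing needs few random bits when the domain is not much larger than the range.

**Lemma 2.** *Let $B=2^d$, let $G\in\mathbb F_2^{d\times o}$ be $\lambda$-biased, and put $h(a,\omega)=a+G\omega$ for $(a,\omega)\in\mathbb F_2^d\times\mathbb F_2^o$. If $f:\mathbb F_2^d\times\mathbb F_2^o\to[0,1]$ has sum $\kappa$, then*
$$\mathbb E\sum_{u\ne u',\ h(u)=h(u')}f(u)f(u')\le\frac{\kappa^2}{B}+\lambda2^o\kappa.$$

*Proof.* Distinct colliding points have $\omega\ne\omega'$. Write $f_\omega=f(\cdot,\omega)$ and $\widehat{f_\omega}(\chi)=\sum_af_\omega(a)(-1)^{\chi\cdot a}$. The pair $(\omega,\omega')$ contributes
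$$\frac1B\sum_\chi\widehat{f_\omega}(\chi)\,\widehat{f_{\omega'}}(\chi)\;\mathbb E(-1)^{\chi\cdot G(\omega+\omega')}.$$
For $\chi\ne0$, the exponent is a nonzero linear form in the entries of $G$. By Cauchy–Schwarz and Parseval, the contribution is at most $\|f_\omega\|_1\|f_{\omega'}\|_1/B+\lambda\|f_\omega\|_2\|f_{\omega'}\|_2$. Sum over pairs, and use $(\sum_\omega\|f_\omega\|_2)^2\le2^o\|f\|_2^2\le2^o\kappa$. ∎

## III. Main Results

### A. Overview of Techniques

The inner scheme repeatedly subtracts its current approximation and decodes the residual with an error-correcting code, as in [9]. The number of large residual entries falls doubly exponentially, a schedule used for adaptive recovery in [19].

Each round needs a hash function independent of its residual, and a new pairwise independent function in every round would cost too many random bits. We therefore hash in two stages. A single permutation, shared by all rounds, divides the indices into *cells*. Each round then hashes cells into *buckets* by Lemma 2. The seed lengths of the rounds essentially form a geometric series with sum $O(\log k)$.

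Sharing the permutation creates a difficulty: an erroneous entry of the approximation may lie in the same cell as a true large entry. The algorithm handles this by identifying a whole cell, adding back what it had subtracted there, and estimating that cell afresh.

Sections III-B to III-F treat the inner scheme. Section III-G removes most of the dependence of the seed length on $N$.

### B. Measurement Matrix

Fix $\epsilon\in(0,1)$. Let $q_1=2^{b_1}=\Theta(1/\epsilon)$ be at least $C_1/\epsilon$, where $C_1$ is a sufficiently large absolute constant. Let $K$ be the least power of two with $K\ge q_1^{30}k$. If $N<Kq_1^{35}$, we use the identity matrix, so assume $N\ge Kq_1^{35}$.

Put $q_0=1$, $b_{j+1}=\lfloor3b_j/2\rfloor$ and $q_j=2^{b_j}$ for $j\ge1$, and define
$$k_j=Kq_j^{-30},\qquad D_j=\min(N,Kq_j^{35}),\qquad B_j=Kq_j^{34}q_{j-1}^{-56}.$$
Let $J$ be least such that $k_J<1$. Then $2\le J=O(\log\log K)$. Since $q_{j-1}^{4/3}\le q_j\le q_{j-1}^{3/2}$ for $j\ge2$, we have for $1\le j\le J$
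$$q_j\le K^{1/20},\qquad 2k_{j-1}\le B_j,\qquad 2\le D_j/B_j\le q_j^{57},\qquad B_jq_j^2\le Kq_{j-1}^{-2}\ \ (j\ge2). \tag{4}$$

*Shared randomness.* Choose $\alpha\in\mathbb F_{2^n}$ uniformly, replacing 0 by 1, and choose a random sign function $s$ on $\mathbb F_{2^n}$. We measure the vector $\mathbf v$ given by $v_i=s(i)x_{\alpha i}$, and call its indices *positions*.

*Round $j$.* A *cell* is a set of all positions sharing their first $\log D_j$ bits. The cells of each round refine those of the previous round. Split the bits defining a cell $u$ into an *address* $a_u$ of $\log B_j$ bits and an *offset* $\omega_u$.

Choose a $q_j^{-90}$-biased matrix $G_j$ and a random sign function $\varphi_j$ on offsets, independently of each other and of all other choices. The *bucket* of $u$ is $a_u+G_j\omega_u$. Each bucket contains exactly one cell with each offset.

Apply Theorem 1 with $\ell=\log(N/K)$, and cut codewords into $\Lambda_j=\lceil L/b_j\rceil$ symbols in $[q_j]$. Let $e(i)$ be the symbol-test vector of the codeword of the last $\ell$ bits of position $i$; its dependence on $j$ is suppressed. Since $D_j\ge K$, distinct positions in one cell have distinct codewords. By (4), we may pad each offset to a string of 64 symbols in $[q_j]$.

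The matrix $A_j$ has one block of rows for each bucket. For $i\in u$, column $i$ equals
$$\varphi_j(\omega_u)\,T(\omega_u)\otimes e(i)$$
in the block of the bucket of $u$, and is zero elsewhere. The measurements are $A_1\mathbf v,\dots,A_J\mathbf v$.

We view a block $Y$ as an array of vectors $Y[p,z]\in\mathbb R^{\Lambda_j\times q_j}$, where $1\le p\le64$ and $z\in[q_j]$. Its norm is given by $\|Y\|^2=\frac1{64}\sum_{p,z}\|Y[p,z]\|^2$.

### C. Recovery Algorithm: Identification, Estimation, Pruning

**Algorithm 1.** Initialize $\mathbf w=\mathbf0$. Perform Steps 1–4 for $j=1,\dots,J$, and then Step 5.

IDENTIFICATION PHASE

1. Compute the blocks $Y_\beta$ of $A_j\mathbf v-A_j\mathbf w$. Select the $2k_{j-1}$ buckets $\beta$ with largest $\|Y_\beta\|$.
2. For each selected $\beta$ and each $p$, find the symbol $z$ maximizing $\|Y_\beta[p,z]\|$. Concatenate these symbols and reset the padding to zero, giving an offset $\widehat\omega$. *Identify* the cell $\widehat u$ of $\beta$ with this offset, and put $\widehat R=\varphi_j(\widehat\omega)Y_\beta[1,\widehat\omega_1]$.

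ESTIMATION PHASE, for each identified cell $\widehat u$

3. Put $\widehat V=\widehat R+\sum_{i\in\widehat u}w_ie(i)$, and then set $\mathbf w$ to zero on $\widehat u$.
4. In each row of $\widehat V$, take the symbol whose entry has largest magnitude. Decode the resulting word and prefix the first $\log K$ bits of $\widehat u$, giving a position $\hat\imath$. If $\hat\imath\in\widehat u$, set $w_{\hat\imath}=\langle\widehat V,e(\hat\imath)\rangle$.

PRUNING PHASE

5. Keep the $k$ entries of $\mathbf w$ of largest magnitude, and output $\widehat x_{\alpha i}=s(i)w_i$.

At all times, $\mathbf w$ has at most one nonzero entry in each current cell. Round $j$ changes at most $4k_{j-1}$ entries, so $\mathbf w$ always has $O(K)$ nonzero entries.

In Sections III-D and III-E, we assume that
$$\sum_i\min(x_i^2,1)\le K. \tag{5}$$
Write $\mathbf r=\mathbf v-\mathbf w$ for the residual. Put $C_0=200/\sqrt\gamma$, and define
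$$\theta_0=1,\qquad t_j=4q_{j-1}^{14},\qquad\theta_j=C_0t_j\quad(j\ge1).$$
Since $q_1$ is large, $t_j\ge4\theta_{j-1}$. We shall prove inductively that, with high probability,

**(H$_j$)** after round $j$, at most $k_j$ positions have $|r_i|>\theta_j$.

Statement (H$_0$) follows from (5). Implied constants in these two sections are absolute and do not depend on $C_1$.

### D. Identification

**Lemma 3.** *Suppose that (H$_0$), …, (H$_{j-1}$) hold. At any time after round $j-1$, every set $S$ of positions satisfies*
$$\sum_{i\in S}\min(r_i^2,\theta_j^2)\le\theta_1^2|S|+O(K/q_1^2).$$

*Proof.* The rounds after round $l$ change at most $4(k_l+k_{l+1}+\cdots)\le8k_l$ entries. So for $l<j$, at most $9k_l$ positions have $|r_i|>\theta_l$. The sum is therefore at most $\theta_1^2|S|+\sum_{l=1}^{j-1}9k_l\theta_{l+1}^2$, and $k_l\theta_{l+1}^2=16C_0^2Kq_l^{-2}$. ∎

We use Lemma 1 twice in round $j$. In the first application, the vectors are $x_{\alpha i}e(i)$, the classes are the cells, the signs are $s(i)$, and the threshold is 1. This defines quiet and noisy *cells*, their remainders $Z_u$, and a count $X_j$. All of these depend only on $\alpha$ and $s$.

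**Lemma 4.** *With probability at least $1-2/q_j$,*
$$X_j\le k_j/3\qquad\text{and}\qquad\sum_{u\text{ quiet}}\|Z_u\|^2\le q_jK. \tag{6}$$

*Proof.* Distinct indices $z,z'$ of $\mathbf x$ fall in the same cell exactly when the first $\log D_j$ bits of $\alpha^{-1}(z+z')$ vanish. This is impossible if $D_j=N$. Otherwise it occurs for $N/D_j-1$ nonzero values of $\alpha$, and so has probability at most $1/D_j$.

By (5), we obtain $\mathbb E\Gamma\le Kq_j^{-35}=k_jq_j^{-5}$. By Lemma 1 and Markov's inequality, (6) fails with probability at most $18q_j^{-5}+q_j^{-1}$. ∎

At the start of round $j$, define for each cell $u$
$$R_u=\sum_{i\in u}r_ie(i),\qquad\rho_u=\max_{i\in u}|r_i|.$$
Suppose $u$ is quiet, with leader $i$. Then $R_u=r_ie(i)-w_{i'}e(i')+Z_u$, where the middle term is present only if $\mathbf w$ is nonzero at a non-leader $i'\in u$. We have $\|Z_u\|\le1$, and all non-leaders have $|v_{i'}|\le1$. The triangle inequality and (2) give
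$$\|R_u\|\le2\rho_u+2,\qquad\rho_u\le\gamma^{-1/2}(\|R_u\|+1)+1\qquad(u\text{ quiet}). \tag{7}$$

In the second application of Lemma 1, the vectors are $T(\omega_u)\otimes R_u$, which have norm $\|R_u\|$. The classes are the buckets, the signs are $\varphi_j(\omega_u)$, and the threshold is $t=t_j$. This defines quiet and noisy *buckets* and a count $X_j'$. The signed sum over a bucket $\beta$ is exactly $Y_\beta$.

**Lemma 5.** *Fix $\alpha$, $s$ and the choices of rounds $1,\dots,j-1$ so that (6) and (H$_0$), …, (H$_{j-1}$) hold. Then $X_j'\le k_j/3$ with probability at least $1-1/q_j$.*

*Proof.* The vectors $R_u$ are now fixed. Let $\kappa=\sum_u\min(\|R_u\|^2/t^2,1)$. We bound $t^2\kappa$ by considering three kinds of cell.

- Noisy cells contribute at most $t^2k_j=O(K)$.
- A quiet cell on which $\mathbf w=\mathbf0$, and whose leader $i$ has $|v_i|\le1$, contributes at most $2v_i^2+2\|Z_u\|^2$. These contributions total $O(q_jK)$ by (5) and (6).
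- There are $O(K)$ other quiet cells. By (7), each contributes at most $8\min(\rho_u^2,\theta_j^2)+8$. These contributions total $O(K)$ by Lemma 3.

Thus $\kappa=O(Kq_jq_{j-1}^{-28})$. Lemmas 1 and 2, with (4), give
$$\mathbb EX_j'\le6\left(\frac{\kappa^2}{B_j}+q_j^{-90}q_j^{57}\kappa\right)=O(Kq_j^{-32})=O(k_j/q_j^2).$$
Apply Markov's inequality and recall that $q_j\ge C_1$. ∎

**Lemma 6.** *Suppose that (6) and (H$_{j-1}$) hold, and that $X_j'\le k_j/3$. Then:*

*(a) every cell $u$ that lies in a quiet bucket and has $\|R_u\|>16t$ is identified;*

*(b) every cell $\widehat u$ identified from a quiet bucket satisfies $\|\widehat R-R_{\widehat u}\|\le40t$.*

*Proof.* By (7) and $t\ge4\theta_{j-1}$, a cell with $\|R_u\|>t$ is noisy or has $\rho_u>\theta_{j-1}$. There are at most $k_{j-1}+X_j$ such cells. A bucket with $\|Y_\beta\|>2t$ is noisy or contains such a cell. There are at most $k_{j-1}+X_j+X_j'\le2k_{j-1}$ such buckets, so all of them are selected.

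Let $\beta$ be a quiet bucket with leader $u$. Then $Y_\beta=\varphi_j(\omega_u)T(\omega_u)\otimes R_u+Z$ with $\|Z\|\le t$, and so $\|Z[p,z]\|\le8t$ for all $p,z$.

If $\|R_u\|>16t$, then $\beta$ is selected and every symbol found in Step 2 is correct. Hence $\widehat u=u$ and $\|\widehat R-R_u\|\le8t$. This also proves (a), because non-leaders have norm at most $t$.

If $\|R_u\|\le16t$ and $\beta$ is selected, then $\|R_{\widehat u}\|\le16t$ and $\|\widehat R\|\le24t$. This completes (b). ∎

### E. Estimation

**Lemma 7.** *Under the hypotheses of Lemma 6, statement (H$_j$) holds.*

*Proof.* Call a position *bad* if $|r_i|>\theta_j$ after round $j$.

First consider a quiet cell $\widehat u$, with leader $i$, that is identified from a quiet bucket. Step 3 produces
$$\widehat V=v_ie(i)+E,\qquad E=Z_{\widehat u}+\widehat R-R_{\widehat u},\qquad\|E\|\le41t.$$
A row can give a wrong symbol in Step 4 only if the squares of the entries of $E$ in that row sum to at least $v_i^2/2$.

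If $|v_i|\ge41t\sqrt{2/\gamma}$, there are therefore at most $\gamma\Lambda_j$ wrong symbols. Then $\hat\imath=i$, the new residual at $i$ has magnitude at most $41t$, and the other residuals in the cell have magnitude at most 1.

Otherwise, any value stored in the cell has magnitude at most $\|\widehat V\|\le|v_i|+41t$. All new residuals in the cell then have magnitude at most $2|v_i|+41t\le\theta_j$. In both cases the cell has no bad position.

Next, a quiet cell that is not identified and has $\|R_u\|\le16t$ has no bad position, by (7).

By Lemma 6(a), a quiet cell with a bad position must therefore lie in a noisy bucket, and must either be identified or have $\|R_u\|>16t$. There are at most $X_j'$ such cells. Each has at most two bad positions: its leader, and the position where $\mathbf w$ is nonzero.

Finally, a bad position in a noisy cell has $|v_i|>1$, or is the one position of that cell where $\mathbf w$ is nonzero. There are at most $X_j$ of these. The total number of bad positions is at most $2X_j'+X_j\le k_j$. ∎

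### F. Pruning

In the next theorem, $O_\epsilon$ hides a factor polynomial in $1/\epsilon$.

**Theorem 3.** *Let $2\le k\le N/2$ and $\epsilon\in(0,1)$. There is an explicit binary scheme using $O(\log N)$ random bits, with $O_\epsilon(k\log(N/k))$ measurements and runtime $O_\epsilon(k\log(N/k)+k\log\log k)$, whose output is $k$-sparse. For each $\mathbf x\in\mathbb R^N$, with probability at least $1-\epsilon$,*
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le(1+\epsilon)\sigma_k(\mathbf x)_2.$$

*Proof. Error.* Write $\sigma=\sigma_k(\mathbf x)_2$. The algorithm commutes with positive scaling of $\mathbf x$. If $\sigma>0$, scale so that $\sigma^2=K/2$. Then (5) holds.

By Lemmas 4, 5 and 7, all the statements (H$_j$) hold with probability at least $1-\sum_j3/q_j\ge1-\epsilon$. In that event no residual exceeds $\theta_J$ in magnitude, because $k_J<1$. Lemma 3 then gives
$$\Delta:=\max_{|S|\le2k}\|\mathbf r|_S\|_2=O(\sqrt K/q_1).$$

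Let $S$ and $H$ index the $k$ largest entries of $\mathbf w$ and $\mathbf v$, respectively. We have
$$\|\mathbf v|_{H\setminus S}\|_2\le\|\mathbf w|_{H\setminus S}\|_2+\Delta\le\|\mathbf w|_{S\setminus H}\|_2+\Delta\le\|\mathbf v|_{S\setminus H}\|_2+2\Delta.$$
It follows that $\|\mathbf v|_{S^c}\|_2\le\sigma+2\Delta$. Hence $\|\mathbf x-\widehat{\mathbf x}\|_2\le\sigma+3\Delta\le(1+\epsilon)\sigma$ for large $C_1$.

If $\sigma=0$, every multiple of $\mathbf x$ satisfies (5), while the bound on $\Delta$ is unchanged. Letting the multiple tend to infinity shows that recovery is exact with probability at least $1-\epsilon$.

*Measurements.* The matrix $A_j$ has $m_j=64\Lambda_jq_j^2B_j$ rows. By (4),
$$\sum_jm_j\le64LK\Big(q_1^{36}+\sum_{j\ge2}q_{j-1}^{-2}\Big)=O_\epsilon(k\log(N/k)).$$

*Random bits.* The choices of $\alpha$ and $s$ use $3n$ bits. Round $j$ uses $O(b_j+\log\log K)$ bits by Theorem 2. The $b_j$ grow geometrically up to $O(\log K)$, so the rounds together use $O(\log K)=O(\log N)$ bits.

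*Runtime.* Linear and bilinear maps over $\mathbb F_2$ on $O(\log K)$ bits can be evaluated in constant time. To do so, split the arguments into pieces of $\frac14\log K$ bits and use lookup tables, built in time $O(\sqrt K\,\mathrm{polylog}\,K)$. Thus $G_j\omega$ and $\varphi_j(\omega)$ take constant time, and the tables for all rounds take time $O(K)$.

Store $\mathbf w$ as a list, keeping the codeword of each entry in $O(1)$ words. Computing $A_j\mathbf w$ takes time $O(m_j+K\Lambda_j)$. One pass through the list finds the entries lying in identified cells. The remaining work of round $j$, including selection, decoding and encoding, takes time $O(m_j)$, because each block has at least $L$ rows. Since $\sum_j\Lambda_j=O(L+J)$, the rounds meet the stated bound.

In Step 5, evaluating $\alpha i$ and $s(i)$ takes time $O(n)=O(\ell)$ per entry if $N\ge K^2$. Otherwise it takes constant time using tables. ∎

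### G. Reducing the Dimension

We now apply Theorem 3 in dimension $k^{O(1)}$, once for each symbol of a codeword of the index, and always with the same random bits. Tagging the pieces of an index with a hashed name, so that they can be reassembled, is an idea used in [20], [21].

Let $U=2^b$ be the least power of two with $U\ge1200k^2$, and suppose that $N>U$. Let $d=b+\lceil\log n\rceil$. Read the bits of an index $i$, in groups of $d$, as the coefficients of a polynomial $P_i$ over $\mathbb F_{2^d}$. Choose $\zeta,\zeta'\in\mathbb F_{2^d}$ uniformly, and let the *name* $g(i)\in[U]$ be the first $b$ bits of $\zeta'P_i(\zeta)$.

This uses $O(\log(k\log N))$ random bits, and a name can be computed in time $O(n)$. For $i\ne i'$,
$$\Pr(g(i)=g(i'))\le n2^{-d}+2^{-b}\le2/U. \tag{8}$$

Apply Theorem 1 with $\ell=n$, and cut the codeword of $i$ into $\Lambda=O(n/b)$ symbols $z_c(i)\in[U]$. Let $\psi:[N]\to\{\pm1\}$ be a function, computable in time $O(n)$, to be chosen later. Define linear maps $F_c:\mathbb R^N\to\mathbb R^{U\times U}$ by
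$$(F_c\mathbf x)(u,z)=\sum_{i:\ g(i)=u,\ z_c(i)=z}\psi(i)x_i.$$
We measure every $F_c\mathbf x$ with a single matrix from Theorem 3, chosen independently of $g$ and $\psi$, with sparsity $2k$ and $\epsilon=\gamma/800$.

**Algorithm 2.** Recover a $2k$-sparse approximation $\mathbf y_c$ to each $F_c\mathbf x$ by Algorithm 1. For each name $u$ occurring in the support of more than $\Lambda/2$ of the $\mathbf y_c$, do the following.

1. For each $c$, record the symbol and the value of the largest-magnitude entry in row $u$ of $\mathbf y_c$. For a zero row, record 0 for both.
2. Decode the recorded symbols to an index $\hat\imath$. If $g(\hat\imath)=u$, set $\widehat x_{\hat\imath}$ to be $\psi(\hat\imath)$ times the median of the recorded values.

All other entries of $\widehat{\mathbf x}$ are zero.

**Lemma 8.** *This scheme has $O(k\log(N/k))$ measurements and runtime, and uses $O(\log(k\log N))$ random bits apart from those defining $\psi$. Let $H$ index the $2k$ largest entries of $\mathbf x$. If $\mathbb E\|F_c(\mathbf x|_{H^c})\|_2^2\le\tau^2$ for every $c$, then with probability at least $0.99$,*
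$$\|\widehat{\mathbf x}-\mathbf x|_H\|_2=O(\tau).$$

*Proof.* The inner scheme uses $O(b)$ random bits. Each of its $\Lambda$ applications has $O(kb)$ measurements and runtime. The composed matrix has entries in $\{0,\pm1\}$, because each column of $F_c$ is a signed unit vector.

Radix sort in base $k$ groups the $O(k\Lambda)$ recovered entries by name in linear time. At most $4k$ names are examined, each in time $O(n)$. Since $N>k^2$, we have $n=O(\log(N/k))$. This proves the resource bounds.

Call $c$ *good* if the inner scheme succeeds on $F_c\mathbf x$ and $\|F_c(\mathbf x|_{H^c})\|_2\le\tau/\sqrt\epsilon$. Each $c$ is good with probability at least $1-2\epsilon$. By Markov's inequality, with probability at least $1-1/200$ all but $\gamma\Lambda/2$ values of $c$ are good. By (8), $g$ is injective on $H$ with probability at least $1-1/300$. Assume that both events occur.

The vector $F_c(\mathbf x|_H)$ is $2k$-sparse, so for good $c$,
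$$\|\mathbf y_c-F_c(\mathbf x|_H)\|_2\le(2+\epsilon)\|F_c(\mathbf x|_{H^c})\|_2=O(\tau).$$
Let $\delta_{u,c}$ be the Euclidean norm of row $u$ of $\mathbf y_c-F_c(\mathbf x|_H)$, and put
$$\delta_u^2=\frac2{\gamma\Lambda}\sum_{c\text{ good}}\delta_{u,c}^2.$$
Then $\sum_u\delta_u^2=O(\tau^2)$. For each $u$, we have $\delta_{u,c}\le\delta_u$ for all but $\gamma\Lambda$ values of $c$, and hence for a strict majority of them.

Fix $u$. Let $y=\psi(i)x_i$ if some $i\in H$ has name $u$, and let $y=0$ otherwise.

If $|y|>2\delta_u$, then every $c$ with $\delta_{u,c}\le\delta_u$ gives the correct symbol and a nonzero value within $\delta_u$ of $y$. So $u$ is examined, $\hat\imath=i$, and $|\widehat x_i-x_i|\le\delta_u$.

If $|y|\le2\delta_u$, then the median, if it is used, has magnitude at most $3\delta_u$.

In both cases, the restriction of $\widehat{\mathbf x}-\mathbf x|_H$ to $g^{-1}(u)$ has norm at most $5\delta_u$. Summing the squares over $u$ completes the proof. ∎

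We can now prove the main result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For all $2\le k\le N/2$, there is an explicit binary scheme using $O(\log(k\log N))$ random bits, with $O(k\log(N/k))$ measurements and runtime $O(k\log(N/k)+k\log\log k)$. For each $\mathbf x\in\mathbb R^N$, with probability at least $0.99$,*
$$\|\mathbf x-\widehat{\mathbf x}\|_2\le\frac C{\sqrt k}\,\sigma_k(\mathbf x)_1.$$

*Proof.* Entries outside the largest $2k$ have magnitude at most $\sigma_k(\mathbf x)_1/k$. Therefore $\sigma_{2k}(\mathbf x)_2\le\sigma_k(\mathbf x)_1/\sqrt k$.

If $N\le U$, then $\log N=O(\log k)$. Use Theorem 3 with sparsity $2k$ and $\epsilon=0.01$, or use the identity matrix if $4k>N$.

If $N>U$, use Lemma 8 with $\psi\equiv1$. By (8),
$$\mathbb E\|F_c(\mathbf x|_{H^c})\|_2^2\le\sigma_{2k}(\mathbf x)_2^2+\frac2U\sigma_k(\mathbf x)_1^2\le\frac2k\sigma_k(\mathbf x)_1^2.$$
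The result follows from $\|\mathbf x-\widehat{\mathbf x}\|_2\le\sigma_{2k}(\mathbf x)_2+\|\widehat{\mathbf x}-\mathbf x|_H\|_2$. ∎

**Remark 1.** *The output in Theorem 4 is $O(k)$-sparse. Applying Cauchy–Schwarz on the union of its support with the indices of the $k$ largest entries of $\mathbf x$ shows that the scheme also has an $\ell_1/\ell_1$ guarantee.*

## IV. Randomness-Optimal $\ell_2/\ell_2$ Variant

The inner scheme uses fourth moments of its signs, but Lemma 8 requires only a second moment of $\psi$. Exactly $n$ further random bits therefore suffice for the stronger guarantee.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For all $2\le k\le N/2$, there is an explicit binary scheme using $\log_2N+O(\log(k\log N))$ random bits, with the same bounds on measurements and runtime as in Theorem 4. For each $\mathbf x\in\mathbb R^N$, with probability at least $0.99$,*
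$$\|\mathbf x-\widehat{\mathbf x}\|_2\le C\sigma_k(\mathbf x)_2.$$

*Proof.* If $N\le U$, use Theorem 3 with $\epsilon=0.01$. Otherwise use Lemma 8 with $\psi(i)=(-1)^{\mu\cdot i}$, where $\mu\in\mathbb F_2^n$ is uniform and independent of the other choices. Distinct indices have uncorrelated signs, so
$$\mathbb E\|F_c(\mathbf x|_{H^c})\|_2^2=\sigma_{2k}(\mathbf x)_2^2\le\sigma_k(\mathbf x)_2^2.$$
The result follows as before. ∎

For the lower bound, we apply the null space argument of Cohen, Dahmen and DeVore [22] to all possible matrices together.

**Theorem 6.** *Let $k\ge1$. Suppose a real $m\times N$ matrix is generated from $r$ random bits, and that some recovery algorithm achieves $\|\mathbf x-\widehat{\mathbf x}\|_2\le C\sigma_k(\mathbf x)_2$ with probability greater than $1/2$ for each $\mathbf x$. Then*
$$r\ge\log_2(N/m)-2\log_2(C+1).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the rows of all possible matrices. Its trace is at most $2^rm$, so some standard basis vector $\mathbf e$ has $\|\Pi\mathbf e\|_2^2\le2^rm/N$. Every possible matrix gives the same measurements for $\mathbf e$ and $\Pi\mathbf e$.

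Some outcome of the random choices succeeds on both vectors. Its common output must be $\mathbf e$, because $\sigma_k(\mathbf e)_2=0$. Hence $\|\mathbf e-\Pi\mathbf e\|_2\le C\|\Pi\mathbf e\|_2$, and so $1\le(C+1)^22^rm/N$. ∎

With $m=O(k\log(N/k))$ and constant $C$, Theorem 6 gives $r\ge\log_2N-\log_2(k\log N)-O(1)$. The number of random bits in Theorem 5 is therefore optimal up to an additive $O(\log(k\log N))$. It is optimal up to a factor $1+o(1)$ when $k=N^{o(1)}$, and up to a constant factor when $k\le N^{1-\xi}$ for fixed $\xi>0$.

## V. Conclusion and Further Research

We have shown that an order-optimal number of binary measurements, recovery in time linear in that number, and $O(\log(k\log N))$ random bits are simultaneously attainable in the nonuniform $\ell_2/\ell_1$ model whenever $2\le k\le N/\log N$. Our constants are large, and we have not attempted to optimize them.

Three questions remain. Can the term $k\log\log k$ in the runtime be removed when $k>N/\log N$? Can Theorem 3 be given linear dependence on $1/\epsilon$, allowing $O(k)$-sparse output, while keeping $O(\log N)$ random bits? Finally, can the seed length in Theorem 4 be reduced further? No information-theoretic bound like Theorem 6 can prevent this, since non-explicit $\ell_2/\ell_1$ schemes that succeed for all $\mathbf x$ exist.
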